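# Identifying Bilinear Dynamical Systems from Random Inputs through Tensor Trains

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a stable, partially observed bilinear dynamical system can be identified in polynomial time from one trajectory driven by independent random inputs. With $p$ inputs and effective memory $L$, the best known guarantee costs $(p+1)^{\Theta(L)}$, which is quasi-polynomial even at a fixed stability margin. We show that the answer depends on the field. For inputs uniform on the complex sphere, a spectral algorithm identifies every uniformly stable system with $n$ states in time $2^{O(L)}\mathrm{poly}(n,p,1/\varepsilon)$. This is polynomial at every fixed stability margin and requires no observability, controllability or conditioning assumption. For inputs uniform on the real sphere, we prove that the cost $p^{\Omega(L)}$ is unavoidable, both for statistical query algorithms and for estimators of degree $n^{\Omega(1)}$ in the outputs of the whole trajectory. Both results treat the Markov parameters of the system as a Hankel tensor of low tensor train rank.

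## 1 Introduction

In models from control, biology and sequence learning, the input often multiplies the hidden state. The basic example is the *bilinear dynamical system*, whose transition matrix is an affine function of the input. Linear systems can be identified in polynomial time from one randomly excited trajectory (Oymak and Ozay, 2019). For partially observed bilinear systems, Sattar, Jedra and Dean (2025) obtained finite-sample guarantees by regressing the output on all products of the last $L$ inputs. There are about $(p+1)^L$ such products, and accuracy $\varepsilon$ at stability rate $\rho$ requires $L\approx\log(1/\varepsilon)/\log(1/\rho)$. The cost is thus $p^{\Theta(\log(1/\varepsilon))}$ for fixed $\rho$, although the system has only $O(pn^2)$ parameters. The tutorial of Sattar et al. (2026) notes that the optimal dependence on the dimensions remains poorly understood. This leaves a basic question open: *for fixed $\rho$, can a bilinear system be identified from passive random inputs in time polynomial in $n$, $p$ and $1/\varepsilon$?*

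Our starting point is an idea of Li, Precup and Rabusseau (2020). They view linear second-order recurrent networks as weighted automata on continuous inputs, show that their Hankel tensors are tensor trains of small rank, and run spectral learning in that format. A bilinear system is a network of this kind. The difficulty is to obtain the train from data, since their provable recovery method solves a least-squares problem of full size.

We obtain it from the *squared* outputs. With complex inputs, these give access to a matrix of small trace that dominates the Gram matrix of each unfolding of the Hankel tensor, so the cores can be found one after another. With real inputs, squares do not reveal antisymmetric correlations. We show that a system built from anticommuting matrices can hide its parameters there.

**Summary of contributions.** For complex spherical inputs, we give a *polynomial-time algorithm that identifies every uniformly stable bilinear system* from one noisy trajectory and returns a system with at most $n$ states (Theorem 1). For real spherical inputs, we prove *lower bounds of $p^{\Omega(L)}$* for statistical queries (Theorem 2) and for low-degree estimators (Theorem 3). They hold without noise and amount to $n^{\Omega(\log\log n)}$ at a fixed stability margin. These two bounds are unconditional, but they concern the stated classes of algorithms. We do not prove hardness for all polynomial-time algorithms.

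**Related work.** Polynomial guarantees are known when the state is observed (Sattar, Oymak and Ozay, 2022), and for weighted automata when the learner chooses the inputs (Beimel et al., 2000). Batselier, Chen and Wong (2017) fit Volterra kernels in the tensor train format by alternating minimization, without a global guarantee. Qin, Wakin and Zhu (2024) recover tensor trains from dense Gaussian measurements, each as large as the whole tensor.

Our algorithm combines a sweep in the style of TT-SVD (Oseledets, 2011) and matrix product state tomography (Cramer et al., 2010) with an estimator modeled on classical shadows (Huang, Kueng and Preskill, 2020). Li and Liu (2022) compress moment tensors by a similar recursion. The last step is the truncation of Balle, Panangaden and Precup (2019).

For Boolean inputs, a statistical query bound of $p^{\Omega(L)}$ follows from sparse parities (Blum et al., 1994). That argument fails on the sphere, where the magnitude of a monomial reveals its variables. Our hard systems interleave hidden and input-dependent group elements, as Wang et al. (2025) do with permutations. They use the classical Hurwitz–Radon matrices. The contrast between the two fields parallels the failure of local tomography in real quantum theory (Hardy and Wootters, 2012).

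## 2 Preliminaries

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, let $\Sigma=\{0,\dots,p\}$ and $d=p+1$, and write $\emptyset$ for the empty word. The conjugate transpose of $X$ is $X^*$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors and spectral for matrices. Running times count arithmetic operations, with eigendecomposition as a polynomial-time primitive.

### 2.1 Tensor Trains

For a tensor $H\in(\mathbb K^d)^{\otimes L}$, let $H_{\langle j\rangle}$ be its $d^j\times d^{L-j}$ unfolding. A *tensor train* consists of matrices $U_j\in\mathbb K^{r_{j-1}d\times r_j}$ with orthonormal columns, where $r_0=1$, and a vector $\theta\in\mathbb K^{r_L}$. It represents the tensor $E_L\theta$, where
$$E_0=1,\qquad E_j=(E_{j-1}\otimes I_d)\,U_j .$$
We write $U_j[a]$ for the $r_{j-1}\times r_j$ slice of $U_j$ associated with $a\in\Sigma$.

### 2.2 Bilinear Systems

A bilinear system with $n$ states evolves from $h_0=0$ by
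$$h_{t+1}=A(u_t)h_t+Bu_t+\xi_t,\qquad y_t=c^\top h_t+z_t,\qquad A(u)=A_0+\sum_{a=1}^p u_aA_a .$$
The inputs $u_t$ are independent and uniform on the sphere of radius $\sqrt p$ in $\mathbb K^p$. The noises $(\xi_t)$ and $(z_t)$ are centered i.i.d. sequences, independent of each other and of the inputs, with $\mathbb E\|\xi_t\|^4\le\sigma^4$ and $\mathbb E|z_t|^4\le\sigma^4$. Only inputs and outputs are observed. We take the output to be scalar, since several outputs can be treated separately.

Following Sattar, Jedra and Dean (2025), we assume *uniform stability*: for some $\rho\in(0,1)$, every product of $l\ge0$ matrices $A(u)$, with inputs on the sphere, has norm at most $\kappa\rho^l$. The learner knows $n$, $\rho$ and a scale
$$\Gamma\ \ge\ \sigma+\frac{\kappa\|c\|(\sqrt p\,\|B\|+\sigma)}{1-\rho}.$$

Unrolling the recursion gives
$$y_t=z_t+\sum_{l=0}^{t-1}c^\top A(u_{t-1})\cdots A(u_{t-l})\,(Bu_{t-l-1}+\xi_{t-l-1}).\tag{1}$$
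The *Markov parameters* are the row vectors $g(w)=c^\top A_{w_1}\cdots A_{w_l}B$, for $w\in\Sigma^l$ and $l\ge0$. Put $v_t=(1,u_t)\in\mathbb K^d$, so that $\mathbb E\,v_tv_t^*=I_d$. In the noiseless output, $g(w)_a$ is the coefficient of the monomial
$$(v_{t-1})_{w_1}\cdots(v_{t-l})_{w_l}\,(u_{t-l-1})_a ,$$
and these monomials are orthonormal. We measure errors in the $\mathcal H_2$ norm, $\|g\|^2=\sum_w\|g(w)\|^2$. It bounds the mean squared difference between the noiseless outputs of two systems at all times. Orthonormality and stability give
$$\sum_{|w|=l}\|g(w)\|^2\le(1-\rho)^2\,\Gamma^2\rho^{2l}.\tag{2}$$

## 3 Bilinear Systems and Tensor Trains

This section reduces identification to the estimation of one tensor train. In the proofs of Sections 3 and 4, we rescale the outputs so that $\Gamma=1$.

### 3.1 Tensor Train Structure of the Markov Parameters

We collect the first $L$ orders of Markov parameters in one tensor by padding with the letter $0$. The *Hankel tensor* $H\in(\mathbb K^d)^{\otimes L}$ is defined by $H_{0\cdots0}=0$ and
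$$H_{wa0\cdots0}=g(w)_a\qquad(|w|<L,\ a\ge1).$$

**Proposition 1.** *Every unfolding $H_{\langle j\rangle}$ has rank at most $n+1$. For $t\ge L$,*
$$\mathbb E[y_t\mid u_{t-1},\dots,u_{t-L}]=H^\top(v_{t-1}\otimes\cdots\otimes v_{t-L}).\tag{3}$$

*Proof.* A column of $H_{\langle j\rangle}$ whose index contains a nonzero letter has the form $(c^\top A_{w_1}\cdots A_{w_j}b)_{w\in\Sigma^j}$ for some $b\in\mathbb K^n$. There is only one other column. In (1), the noise terms and the terms with $l\ge L$ have conditional mean zero, and the remaining terms sum to (3). ∎

### 3.2 Recovering a System in the Tensor Train Format

An approximation of $H$ can be turned into a system with $n$ states without any lower bound on singular values. Inequality (4) below is due to Balle, Panangaden and Precup (2019). We include a short proof for the vector-valued case.

**Proposition 2.** *Let $\Gamma=1$. From a train $\hat H=E_L\theta$ one can compute, in time polynomial in $L$, $d$ and $\max_jr_j$, a system with at most $n$ states whose Markov parameters $\tilde g$ satisfy*
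$$\|\tilde g-g\|^2\le4\big(L\|\hat H-H\|^2+\rho^L\big).$$

*Proof.* Set $\hat g(w)_a=\hat H_{wa0\cdots0}$ for $|w|<L$, and $\hat g(w)=0$ otherwise. Let $\mathbf H_g$ be the Hankel matrix with entry $g(ww')_a$ in row $w$ and column $(w',a)$. It has rank at most $n$. By (2),
$$\Delta^2:=\|\mathbf H_{\hat g}-\mathbf H_g\|_F^2=\sum_w(|w|+1)\|\hat g(w)-g(w)\|^2\le L\|\hat H-H\|^2+\rho^L .$$
Let $P$ project onto the leading left singular vectors of $\mathbf H_{\hat g}$, keeping $n$ of them, or all of them if the rank is smaller. Put $P^\perp=I-P$. By the Eckart–Young theorem, $\|P^\perp\mathbf H_{\hat g}\|_F\le\Delta$.

On $\ell^2(\Sigma^*)$, define shifts by $(S_{w'}\phi)(w)=\phi(ww')$. They satisfy
$$\|\phi\|^2=|\phi(\emptyset)|^2+\sum_{b\in\Sigma}\|S_b\phi\|^2.$$
With $\phi_a=\hat g(\cdot)_a$, the columns of $\mathbf H_{\hat g}$ are the vectors $S_w\phi_a$. We return the system on the range of $P$ with transitions $PS_b$, input vectors $P\phi_a$ and readout $\phi\mapsto\phi(\emptyset)$. Its Markov parameters are $\tilde g(\cdot)_a=\mathcal T\phi_a$, where
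$$(\mathcal T\chi)(w)=(PS_{w_1}P\cdots S_{w_l}P\chi)(\emptyset).$$
Applying the norm identity at each word length and telescoping shows that $\|\mathcal T\chi\|\le\|\chi\|$.

We claim that for every finitely supported $\phi$ and every $\chi$,
$$\|\phi-\mathcal T\chi\|^2\le\|\phi-\chi\|^2+\sum_w\|P^\perp S_w\phi\|^2.$$
The case $\phi=0$ was just proved, and we induct on the maximal word length in the support of $\phi$. Since $S_b\mathcal T=\mathcal TS_bP$,
$$\|\phi-\mathcal T\chi\|^2=|(\phi-P\chi)(\emptyset)|^2+\sum_b\|S_b\phi-\mathcal TS_bP\chi\|^2\le\|\phi-P\chi\|^2+\sum_{w\ne\emptyset}\|P^\perp S_w\phi\|^2.$$
The claim follows from $\|\phi-P\chi\|^2\le\|\phi-\chi\|^2+\|P^\perp\phi\|^2$. Taking $\phi=\chi=\phi_a$ and summing over $a$ yields
$$\|\tilde g-\hat g\|\le\|P^\perp\mathbf H_{\hat g}\|_F.\tag{4}$$
Hence $\|\tilde g-g\|\le2\Delta$.

All computations take place in $\bigoplus_{j<L}\operatorname{range}(E_j)$, with the columns of the $E_j$ as an orthonormal basis. There $S_b$ maps level $j$ to level $j-1$ by $U_j[b]$, and level $j$ of $\phi_a$ is $U_{j+1}[a]U_{j+2}[0]\cdots U_L[0]\theta$. The matrix $\mathbf H_{\hat g}\mathbf H_{\hat g}^*$ is obtained from $X=0$ by $L$ iterations of $X\mapsto\sum_a\phi_a\phi_a^*+\sum_bS_bXS_b^*$. ∎

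## 4 Spectral Learning from Complex Inputs

In this section $\mathbb K=\mathbb C$. If the Gram matrices $R_j=H_{\langle j\rangle}H_{\langle j\rangle}^*$ were available, their leading eigenvectors would give the cores of $H$. We first construct observable matrices that dominate the $R_j$, and then show that domination is enough.

### 4.1 Gram Matrices from Squared Outputs

For an input $u$ and $v=(1,u)$, define the Hermitian matrix
$$Q(u)=\bar vv^\top-\begin{pmatrix}0&0\\0&I_p-\bar uu^\top/p\end{pmatrix}.$$
Also define a linear map on $d\times d$ matrices by
$$X=\begin{pmatrix}x&\alpha^\top\\ \beta&X'\end{pmatrix}\ \longmapsto\ \Psi(X)=\begin{pmatrix}\operatorname{tr}X'&0\\0&xI_p/p\end{pmatrix}.$$
This map preserves the trace. It is a sum of maps of the form $X\mapsto KXK^*$, so it is completely positive.

**Lemma 1.** *We have $\|Q(u)\|\le d$ and, for every matrix $X$,*
$$\mathbb E\big[(v^\top X\bar v)\,Q(u)\big]=X+\Psi(X),\qquad \mathbb E\,|\operatorname{tr}(XQ(u))|^2\le2\|X\|_F^2 .$$

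*Proof.* The matrix $Q(u)$ is the difference of a positive semidefinite matrix of norm $d$ and a projection, so its norm is at most $d$.

Moments with unequal numbers of conjugated and unconjugated coordinates vanish. Moreover $\mathbb E\,u_a\bar u_b=\delta_{ab}$ and
$$\mathbb E\,u_a\bar u_b\bar u_eu_f=\tfrac p{p+1}(\delta_{ab}\delta_{ef}+\delta_{ae}\delta_{bf}).$$
The four blocks of $Q(u)$ are $1$, $u^\top$, $\bar u$ and $(1+\frac1p)\bar uu^\top-I_p$. Integrating them against $v^\top X\bar v$ gives $x+\operatorname{tr}X'$, $\alpha^\top$, $\beta$ and $X'+xI_p/p$. This is the first identity.

Let $X^\circ$ be the traceless part of $X'$. Then
$$\operatorname{tr}(XQ(u))=\big(x+\tfrac1p\operatorname{tr}X'\big)+\alpha^\top\bar u+u^\top\beta+\big(1+\tfrac1p\big)u^\top X^\circ\bar u .$$
These four terms are orthogonal. Their second moments are at most $2(|x|^2+|\operatorname{tr}X'|^2/p)$, $\|\alpha\|^2$, $\|\beta\|^2$ and $(1+\frac1p)\|X^\circ\|_F^2$, which sum to at most $2\|X\|_F^2$. ∎

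Fix $M\ge L$. For $t\ge M$, let $\tilde y_t$ be (1) with the sum restricted to $l<M$. It also satisfies (3). By Minkowski's inequality, both $y_t$ and $\tilde y_t$ have fourth moment at most $1$ conditionally on the inputs, and $\mathbb E|y_t-\tilde y_t|^2\le\rho^{2M}$. Put
$$Q_{j,t}=Q(u_{t-1})\otimes\cdots\otimes Q(u_{t-j}),\qquad W_j=\mathbb E\big[|\tilde y_t|^2Q_{j,t}\big].$$

**Proposition 3.** *For $1\le j\le L$, we have $W_j\succeq R_j$ and $\operatorname{tr}W_j\le2^j$. For unit vectors $e,e'$, the variable $|\tilde y_t|^2\,e^*Q_{j,t}e'$ has second moment at most $2^j$.*

*Proof.* The output is affine in each input separately. Hence $\tilde y_t=f^\top(v_{t-1}\otimes\cdots\otimes v_{t-j})$ for a random vector $f$ independent of these $j$ inputs. Let $C=\mathbb E\,ff^*$, so that $\operatorname{tr}C=\mathbb E|\tilde y_t|^2\le1$. By (3) and orthonormality,
$$\mathbb E[f\mid u_{t-j-1},\dots,u_{t-L}]=H_{\langle j\rangle}(v_{t-j-1}\otimes\cdots\otimes v_{t-L}).$$
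Jensen's inequality then gives $C\succeq R_j$.

Applying Lemma 1 in each factor gives $W_j=(\mathrm{id}+\Psi)^{\otimes j}(C)$. This expands into $2^j$ positive semidefinite terms of trace $\operatorname{tr}C$, one of which is $C$. The first two claims follow.

Finally, $X\mapsto\operatorname{tr}(XQ(u))$ has norm at most $\sqrt2$ from the Frobenius norm to $L^2$. Its $j$th tensor power therefore has norm at most $2^{j/2}$. Apply this to $e'e^*$ and use the conditional fourth moment bound on $\tilde y_t$. ∎

Neither the trace nor the variance grows with $p$. This is what removes the factor $p^L$.

### 4.2 The Learning Algorithm

Given $\varepsilon,\delta\in(0,1)$, set
$$L=\Big\lceil\frac{\log(8/\varepsilon^2)}{\log(1/\rho)}\Big\rceil,\quad \tau=\frac{\varepsilon^2}{32L^2(n+1)},\quad r=\frac{2^L}\tau,\quad m=\Big\lceil\frac{4(L+1)^2d^2\,8^L}{\tau^4\delta^2}\Big\rceil .$$
Let $M\ge L$ be the least integer with $2d^L\rho^M\le\tau\delta/(2L+2)$.

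> **Algorithm 1: Spectral identification of a bilinear system**
>
> 1. Split the times $M,2M,\dots,(L+1)mM$ into consecutive batches $\mathcal I_1,\dots,\mathcal I_{L+1}$ of size $m$.
> 2. For $j=1,\dots,L$, put $F_j=E_{j-1}\otimes I_d$ and compute
> $$\hat W_j=\frac1m\sum_{t\in\mathcal I_j}|y_t|^2\,F_j^*Q_{j,t}F_j .$$
> Let $U_j$ consist of the orthonormal eigenvectors of $\hat W_j$ with eigenvalue at least $2\tau$, keeping at most $r$ of them.
> 3. Compute $\theta=\frac1m\sum_{t\in\mathcal I_{L+1}}y_t\,E_L^*(\bar v_{t-1}\otimes\cdots\otimes\bar v_{t-L})$.
> 4. Apply Proposition 2 to $\hat H=E_L\theta$, with $\hat H=0$ if some $U_j$ is empty.

The matrices $E_j$ and $Q_{j,t}$ are never formed. Starting from $Z_0=1$, the recursion $Z_i=U_i^*(Z_{i-1}\otimes Q(u_{t-i}))U_i$ gives $F_j^*Q_{j,t}F_j=Z_{j-1}\otimes Q(u_{t-j})$, using matrices of side at most $rd$. Step 3 uses the analogous recursion on vectors.

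**Theorem 1.** *For every uniformly stable bilinear system with complex spherical inputs, Algorithm 1 returns a system with at most $n$ states such that $\|\tilde g-g\|\le\varepsilon\Gamma$ with probability at least $1-\delta$. It uses one trajectory of length*
$$T=O\big(8^LL^{13}\,n^4p^2\,\varepsilon^{-8}\delta^{-2}\log(2np/\varepsilon\delta)\big)$$
*and runs in time polynomial in $T$. For fixed $\rho$, both quantities are polynomial in $n$, $p$, $1/\varepsilon$ and $1/\delta$.*

*Proof.* We first bound the estimation errors. Condition on the batches before $\mathcal I_j$, which determine $F_j$. If $y_t$ is replaced by $\tilde y_t$, the summands of $\hat W_j$ become i.i.d. with mean $F_j^*W_jF_j$. By Proposition 3, each of their at most $(rd)^2$ entries has variance at most $2^L$. The replacement changes $\hat W_j$ in expected norm by at most
$$d^L\,\mathbb E\big||y_t|^2-|\tilde y_t|^2\big|\le2d^L\rho^M.$$
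Therefore
$$\mathbb E\|\hat W_j-F_j^*W_jF_j\|\le\frac{rd\,2^{L/2}}{\sqrt m}+2d^L\rho^M\le\frac{\tau\delta}{L+1}.$$
In the same way, (3) gives $\mathbb E\|\theta-E_L^*H\|\le\sqrt{r/m}+d^{L/2}\rho^M$, which is smaller. By Markov's inequality, all $L+1$ errors are at most $\tau$ with probability at least $1-\delta$. Assume this event.

The matrix $F_j^*W_jF_j$ is positive semidefinite with trace at most $2^L$, so it has at most $r$ eigenvalues of size at least $\tau$. Hence $\hat W_j$ has at most $r$ eigenvalues of size at least $2\tau$, and step 2 keeps all of them.

Let $\Pi_j=I-U_jU_j^*$. The squared norm lost at step $j$ is
$$\|(E_{j-1}^*\otimes I)H\|^2-\|(E_j^*\otimes I)H\|^2=\operatorname{tr}(\Pi_jF_j^*R_jF_j\Pi_j).$$
The matrix on the right has rank at most $n+1$ by Proposition 1. By Proposition 3,
$$0\preceq\Pi_jF_j^*R_jF_j\Pi_j\preceq\Pi_jF_j^*W_jF_j\Pi_j\preceq3\tau I .$$
Each step thus loses at most $3(n+1)\tau$, and
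$$\|\hat H-H\|^2=\|H\|^2-\|E_L^*H\|^2+\|\theta-E_L^*H\|^2\le4L(n+1)\tau=\frac{\varepsilon^2}{8L}.$$
Since $\rho^L\le\varepsilon^2/8$, Proposition 2 gives $\|\tilde g-g\|\le\varepsilon$. The trajectory has length $(L+1)mM$, where $M=O(L^2\log(2np/\varepsilon\delta))$. ∎

The exponents of $n$ and $p$ do not depend on $\rho$ or $\varepsilon$. The field enters through Lemma 1. For real inputs, $v^\top Xv$ depends only on the symmetric part of $X$, so that lemma has no direct analogue.

## 5 Lower Bounds for Real Inputs

We now take $\mathbb K=\mathbb R$. We construct one random family of noiseless systems and prove two lower bounds for it.

### 5.1 Norm-Preserving Systems

Fix $\rho\in(0,1)$ and let $p$ exceed a sufficiently large absolute constant. Put $J=\lfloor\frac12\log_2p\rfloor$. Let $L=J\ell$ be a multiple of $J$ with $L\ge p$, and let $N=2^L$. For $1\le a\le p$, define the $N\times N$ matrix
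$$\gamma_a=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(L-a)} .$$
These matrices are symmetric, square to $I$ and anticommute. Thus $\gamma(x)=\sum_ax_a\gamma_a$ is orthogonal for every unit vector $x$. Moreover, for every unit vector $\psi\in\mathbb R^N$,
$$\langle\gamma(x)\psi,\gamma(x')\psi\rangle=\tfrac1N\operatorname{tr}(\gamma(x)\gamma(x'))=\langle x,x'\rangle.\tag{5}$$

Draw independent Haar matrices $O_0,\dots,O_L$. Those whose index is divisible by $\ell$ are called *outer* and are drawn from $\mathrm O(N)$. The others are called *inner* and are drawn from $\mathrm{SO}(N)$. Write $x_t=u_t/\sqrt p$. The state consists of $L$ layers in $\mathbb R^N$:
$$h^{(1)}_{t+1}=O_1\gamma(x_t)O_0e_1,\qquad h^{(j)}_{t+1}=\rho\,O_j\gamma(x_t)h^{(j-1)}_t,\qquad y_t=\sqrt N\rho^{1-L}\langle e_1,h^{(L)}_t\rangle .$$
This is a bilinear system with $n=L2^L$, $\kappa=1$ and $\Gamma=\sqrt N\rho^{1-L}/(1-\rho)$. Its output vanishes for $t<L$. For $t\ge L$ it equals $\sqrt N\langle e_1,\psi_t\rangle$, where
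$$\psi_t=O_L\gamma(x_{t-1})\,O_{L-1}\gamma(x_{t-2})\cdots O_1\gamma(x_{t-L})\,O_0e_1 .$$
For fixed inputs, $\psi_t$ is uniform on the unit sphere. In particular $\mathbb E\|g\|^2=1$.

We use standard facts on spherical harmonics (Atkinson and Han, 2012).

- The space $\mathcal V_k$ of traceless symmetric $k$-tensors on $\mathbb R^N$ is an absolutely irreducible representation of $\mathrm{SO}(N)$, of dimension at most $N^k$.
- There are $\mathrm O(N)$-equivariant maps $Y_k$ from the unit sphere to $\mathcal V_k$ whose coordinates together form an orthonormal basis of $L^2$. Polynomials of degree at most $D$ involve only $k\le D$.
- We have $\langle Y_k(\psi),Y_k(\psi')\rangle=\dim(\mathcal V_k)\,P_k(\langle\psi,\psi'\rangle)$, where $P_k(s)=\mathbb E(s+i\sqrt{1-s^2}\,\zeta)^k$ and $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{N-1}$.

The last formula implies that
$$|P_k(s)|\le\Big(s^2+\frac1{N-1}\Big)^{1/2}\qquad(k\ge1).\tag{6}$$

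### 5.2 Statistical Queries

A *statistical query* of tolerance $\nu$ (Kearns, 1998) specifies a time $t$ and a function of $(u_0,\dots,u_t,y_t)$ with values in $[-1,1]$. The answer is any number within $\nu$ of its mean. Algorithm 1 only averages statistics of one output and the preceding inputs, with second moment at most $2^L$. After truncation of these statistics, it is an algorithm of this type with polynomial cost.

**Theorem 2.** *Let an algorithm make $q$ statistical queries of tolerance $\nu$ to the random system of Section 5.1 and return $\hat g$. For some choice of valid answers,*
$$\Pr\big[\|\hat g-g\|\le\tfrac12\big]\le\tfrac12+\Big(6+\frac q{\nu^2}\Big)\Big(\frac2p\Big)^{L/2}.$$

*Proof.* Queries with $t<L$ carry no information, so fix $t\ge L$. Let $\mathbf u$ denote the input sequence. Consider any $\varphi(\mathbf u,\psi)$ with $\mathbb E_\psi\varphi(\mathbf u,\psi)^2\le1$ for all $\mathbf u$, where $\psi$ is uniform. We claim that
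$$\operatorname{Var}_O\big(\mathbb E_{\mathbf u}\varphi(\mathbf u,\psi_t)\big)\le(2/p)^{L/2}.\tag{7}$$

Write $\varphi=\sum_k\langle a_k(\mathbf u),Y_k(\psi)\rangle$, so that $\sum_k\|a_k(\mathbf u)\|^2\le1$. Run the same system on two input sequences $\mathbf u,\mathbf u'$, and follow the matrix $\mathbb E_O[Y_k(\psi)Y_{k'}(\psi')^\top]$ through the layers. After $O_0$ it equals $\delta_{kk'}I$.

By Schur's lemma, a layer with inputs $x,x'$ multiplies this matrix by the normalized trace of $\gamma(x)\gamma(x')$ acting on $\mathcal V_k$. That normalized trace is $\mathbb E_\psi P_k(\langle\gamma(x)\psi,\gamma(x')\psi\rangle)$, which equals $P_k(\langle x,x'\rangle)$ by (5). With $\mathbf u,\mathbf u'$ independent, the variance in (7) is therefore
$$\mathbb E_{\mathbf u,\mathbf u'}\sum_{k\ge1}\langle a_k(\mathbf u),a_k(\mathbf u')\rangle\prod_{j=1}^LP_k(\langle x_{t-j},x'_{t-j}\rangle).$$
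By (6), Cauchy–Schwarz and $\mathbb E\langle x,x'\rangle^2=1/p$, this is at most $(\frac1p+\frac1{N-1})^{L/2}$. This proves (7).

Fix the random choices of the algorithm, and answer each query by its mean averaged over the system. The queries and $\hat g$ then do not depend on the system. By (7) and Chebyshev's inequality, these answers are all valid except with probability $q\nu^{-2}(2/p)^{L/2}$. When one is invalid, the oracle returns the true mean instead.

Next, $\|g\|^2=\mathbb E_{\mathbf u}y_t^2$ and $\mathbb E_\psi(N\langle e_1,\psi\rangle^2)^2\le3$. So (7) also gives $\Pr[\|g\|\le\frac12]\le6(2/p)^{L/2}$. Finally, $g$ and $-g$ have the same law. When $\|g\|>\frac12$, a fixed $\hat g$ is within $\frac12$ of at most one of them. ∎

The same method shows that the factor $2^{O(L)}$ in Theorem 1 is necessary for statistical queries. Take $\mathbb K=\mathbb C$ and $p=1$. The output $y_t=\omega\,u_{t-L}\prod_{j\in I}u_{t-j}$ is realized with $L$ states and $\Gamma=\rho^{1-L}/(1-\rho)$. Choose the phase $\omega$ and the set $I\subseteq\{1,\dots,L-1\}$ uniformly. Parseval's identity on the torus then bounds the variance in (7) by $2^{1-L}$.

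### 5.3 Low-Degree Estimators on a Single Trajectory

A statistical query sees one output at a time. We now allow the estimator to combine all outputs of a trajectory, in the low-degree framework of Schramm and Wein (2022). Its dependence on the inputs is unrestricted, so least squares has degree one.

Put $T_0=p^{L/40}$ and $\vartheta=N^{-1/4}$. Grouping the layers into $J$ blocks, write
$$\psi_t=O_{J\ell}V_{J,t}\,O_{(J-1)\ell}\cdots O_\ell V_{1,t}\,O_0e_1 .$$
The orthogonal matrix $V_{b,t}$ involves only $\ell$ consecutive inputs and $\ell-1$ inner matrices. We first show that these matrices are nearly orthogonal to one another at different times.

**Lemma 2.** *With probability at least $1-1/N$ over the inputs and the inner matrices,*
$$|\operatorname{tr}(V_{b,t}^\top V_{b,t'})|\le\vartheta N\qquad\text{for all $b$ and all $L\le t<t'\le T_0$}.\tag{8}$$

*Proof.* Fix $b,t,t'$ and let $F=\operatorname{tr}(V_{b,t}^\top V_{b,t'})/N$. Integrate the inner matrices one at a time, using (5) and $\mathbb E\,O^\top XO=(\operatorname{tr}X/N)I$. The mean of $F$ given the inputs is then $s_1\cdots s_\ell$, where $s_i$ is the inner product of the $i$th normalized inputs of the two windows.

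The $s_i$ are independent even if the windows overlap, because the later vector of each pair is uniform given all earlier inputs. Also $\mathbb E s_i^{2J}\le(2J-1)!!/p^J\le(J/p)^J$. By Markov's inequality,
$$\Pr\big[|s_1\cdots s_\ell|>p^{-\ell/4}\big]\le(J/\sqrt p)^L\le p^{-L/4}.$$
Since $p\ge4^J$, we have $p^{-\ell/4}\le N^{-1/2}$.

We next use concentration of measure (Meckes, 2019, Theorem 5.17). A function of independent Haar matrices in $\mathrm{SO}(N)$ that is $\lambda$-Lipschitz for the joint Frobenius norm deviates from its mean by more than $\eta$ with probability at most $2\exp(-(N-2)\eta^2/24\lambda^2)$. Each inner matrix occurs twice in $F$, so $\lambda\le2\sqrt{\ell/N}$. Take $\eta=N^{-1/2}$.

A union bound shows that $|F|\le2N^{-1/2}\le\vartheta$ for all $b,t,t'$, except with probability at most
$$JT_0^2\big(p^{-L/4}+2e^{-(N-2)/96\ell}\big).$$
This is at most $1/N$ for large $p$, because $N=2^L$ and $L\ge p$. ∎

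Averaging over the outer matrices turns this near-orthogonality into a contraction of joint moments. The proof uses the pairing calculus for the orthogonal group (Collins and Śniady, 2006).

**Lemma 3.** *Let $(V_t)$ be orthogonal $N\times N$ matrices with $|\operatorname{tr}(V_t^\top V_{t'})|\le\vartheta N$ for $t\ne t'$. Let $k=\sum_tk_t$ satisfy $1\le k\le N^{1/4}$. On $\mathcal V=\bigotimes_t\mathcal V_{k_t}$, define $\mathcal R=\bigotimes_tV_t^{\otimes k_t}$ and $\mathcal P=\mathbb E\,O^{\otimes k}$, with $O$ Haar in $\mathrm O(N)$. Then*
$$\|\mathcal P\mathcal R\mathcal P\|\le(3\vartheta)^{k/2}.$$

*Proof.* The operator $\mathcal P$ is the orthogonal projection onto invariant tensors. It vanishes for odd $k$, so let $k=2K$.

For a perfect matching $\pi$ of the $2K$ tensor positions, let $\omega_\pi$ be the unit tensor with a factor $N^{-1/2}\sum_ie_i\otimes e_i$ on each pair. By the first fundamental theorem of invariant theory, these tensors span the invariants. The union of two matchings $\pi,\pi'$ is a collection of $c(\pi,\pi')$ loops, and
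$$\sum_\pi z^{c(\pi,\pi')-K}=\prod_{i=0}^{K-1}\Big(1+\frac{2i}z\Big)\le\frac32\qquad\text{whenever }z\ge4K^2.\tag{9}$$

We have $\langle\omega_\pi,\omega_{\pi'}\rangle=N^{c(\pi,\pi')-K}$. By (9) with $z=N$ and Gershgorin's theorem, this Gram matrix is at least $I/2$. Any invariant unit vectors $\chi,\chi'\in\mathcal V$ can thus be written as $\chi=\sum a_\pi\omega_\pi$ and $\chi'=\sum a'_\pi\omega_\pi$, with $\|a\|^2,\|a'\|^2\le2$.

Since $\mathcal R\chi\in\mathcal V$, it is traceless within each factor $\mathcal V_{k_t}$. Hence $\langle\omega_{\pi'},\mathcal R\chi\rangle=0$ unless every pair of $\pi'$ joins two different factors. Fix such a $\pi'$. Then $\langle\omega_{\pi'},\mathcal R\omega_\pi\rangle$ is a product over loops.

- A loop formed by a common pair contributes $\operatorname{tr}(V_t^\top V_{t'})/N$ with $t\ne t'$. Its modulus is at most $\vartheta$.
- A loop with $j\ge2$ pairs from each matching contributes $N^{-j}$ times the trace of an orthogonal matrix. Its modulus is at most $N^{1-j}$.

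In both cases the modulus is at most $\vartheta^jz^{1-j}$, where $z=N\vartheta^2=\sqrt N\ge4K^2$. It follows that
$$|\langle\chi',\mathcal R\chi\rangle|\le\vartheta^K\sum_{\pi,\pi'}|a_\pi||a'_{\pi'}|\,z^{c(\pi,\pi')-K}\le\tfrac32\vartheta^K\|a\|\|a'\|\le(3\vartheta)^K,$$
where the second inequality uses the row sums (9). ∎

We can now compare the whole trajectory with independent noise.

**Proposition 4.** *Fix inputs and inner matrices satisfying (8). Let $f$ be a nonnegative polynomial of degree at most $N^{1/4}$ in $(\psi_t)_{L\le t\le T_0}$. Let $\mathbb E$ average over the outer matrices, and let $\mathbb E_0$ treat the $\psi_t$ as independent uniform unit vectors. Then*
$$|\mathbb Ef-\mathbb E_0f|\le\frac2N\,\mathbb E_0f .$$

*Proof.* For a multi-index $\mathbf k=(k_t)$ of total degree $k$, put $Y_{\mathbf k}=\bigotimes_tY_{k_t}(\psi_t)$. Its norm is at most $N^{k/2}$ everywhere. Let $\mathcal R_b$ be the operator of Lemma 3 for block $b$. Equivariance and the independence of the outer matrices give
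$$\mathbb EY_{\mathbf k}=\mathcal P\mathcal R_J\mathcal P\cdots\mathcal R_1\mathcal P\,\bigotimes_tY_{k_t}(e_1).$$
Hence $\|\mathbb EY_{\mathbf k}\|\le N^{k/2}(3\vartheta)^{Jk/2}$ for $1\le k\le N^{1/4}$.

Expanding $f$ in spherical harmonics shows that $\mathbb Ef=\mathbb E_0[f\Lambda]$, where $\Lambda=\sum_{\mathbf k}\langle\mathbb EY_{\mathbf k},Y_{\mathbf k}\rangle$ and the sum runs over total degrees at most $N^{1/4}$. There are at most $T_0^k$ multi-indices of total degree $k$. So, pointwise,
$$|\Lambda-1|\le\sum_{k\ge1}\big(T_0N(3\vartheta)^{J/2}\big)^k .$$
For large $p$ we have $T_0\le N^{J/16}$, $3\vartheta\le N^{-1/5}$ and $J\ge54$. The ratio of the series is then at most $N^{1-3J/80}\le1/N$. Thus $|\Lambda-1|\le2/N$, and the result follows because $f\ge0$. ∎

**Theorem 3.** *Let $T+L+1\le p^{L/40}$. Suppose that every entry of an estimator $\hat g$ is a polynomial of degree at most $2^{L/4-1}$ in $y_0,\dots,y_T$, whose coefficients are arbitrary measurable functions of $u_0,\dots,u_T$. For the random system of Section 5.1,*
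$$\mathbb E\|\hat g-g\|^2\ge1-3\cdot2^{-L},\qquad\text{whereas}\qquad\mathbb E\|g\|^2=1 .$$

*Proof.* Let $t=T+L+1$. Let $\hat y$ be the prediction of $y_t$ made from the entries $\hat g(w)$ with $|w|=L-1$. The true parameters are supported on these words. The inputs $u_{T+1},\dots,u_{T+L}$ are independent of $(\hat g,g)$, so orthonormality gives
$$\mathbb E(\hat y-y_t)^2\le\mathbb E\|\hat g-g\|^2.$$

For fixed inputs, $f=(\hat y-y_t)^2$ is a nonnegative polynomial of degree at most $N^{1/4}$ in the vectors $\psi_s$. Under $\mathbb E_0$, the output $y_t$ is independent of $\hat y$, with mean zero and variance one. Hence $\mathbb E_0f\ge1$. Lemma 2 and Proposition 4 now give
$$\mathbb E(\hat y-y_t)^2\ge(1-1/N)(1-2/N)\ge1-3/N .\qquad∎$$

To compare the three theorems, let $L$ be the least multiple of $J$ with $L\ge p$. Then $p\le\log_2n$ and $\Gamma=n^{O(1)}$, so an absolute error of $\frac12$ corresponds to $\varepsilon=n^{-O(1)}$. For complex systems with these parameters, Theorem 1 reaches this error in time $n^{O(1)}$. For real systems, Theorems 2 and 3 require
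$$p^{\Omega(L)}=n^{\Omega(\log\log n)}$$
queries, inverse tolerance or samples. In this regime, the cost $(p+1)^{O(L)}$ of least squares is optimal in both models, up to the constant in the exponent.

## 6 Conclusion and Future Directions

The tensor train structure of Hankel tensors leads to a polynomial-time algorithm for identifying uniformly stable bilinear systems from one trajectory of complex random inputs. With real random inputs, no statistical query algorithm or low-degree estimator achieves this, even without noise.

Three questions remain. First, the exponents in Theorem 1 and the constants in Section 5 are far from optimized. Second, it would be valuable to derive hardness for real inputs from a standard cryptographic assumption. Third, by the Hurwitz–Radon theorem, a linear family of $N\times N$ matrices that is orthogonal on the unit sphere has only $O(\log N)$ parameters. Our construction therefore uses at most logarithmically many inputs, and the exact complexity of the real problem for $p\gg\log n$ is still unknown.
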